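\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{{\sf THEOREM}}[section]
\newtheorem{lemma}{{\sf LEMMA}}[section]
\newtheorem{corollary}{{\sf COROLLARY}}[section]
\newtheorem{remark}{{\sf REMARK}}[section]
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill\rule{1.6mm}{1.6mm}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\De}{\Delta}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tH}{\tilde H}
\newcommand{\bW}{\bar W}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{The Nyquist Frequency of an Arbitrary Sampling Scheme for Multidimensional Ornstein--Uhlenbeck Processes with Stable, Neutral and Explosive Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

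\begin{document}
\maketitle

\begin{abstract}
We determine the sampling schemes from which the drift and diffusion matrices of a multidimensional Ornstein--Uhlenbeck process can be estimated consistently. The full state is observed at increasing times, deterministic or independent of the process, with arbitrary gaps $\De_k$. We assume the rank (controllability) condition, and that each eigenvalue of the drift with positive real part has a one-dimensional eigenspace. Stable, zero, purely imaginary and explosive eigenvalues may occur together. Let $0<\Om\le\infty$. In dimension at least two, an estimator that is consistent for all such processes with eigenvalues in the strip $|{\rm Im}\,\lambda|<\Om$ exists if and only if
\[
\sum_k e^{-a\De_k}\,\frac{\sin^2(\om\De_k)}{\De_k}=\infty\qquad\mbox{for all } a>0 \mbox{ and } 0<\om<\Om .
\]
One estimator, depending only on $\Om$ and the dimension, is strongly consistent for all these schemes. For stationary processes we also bound the error of weighted least squares over a compact parameter set, with a constant that does not depend on the sampling times.
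\end{abstract}

\section{Introduction}\label{s1}

Linear stochastic differential equations are usually fitted to observations taken at discrete, and often unequally spaced, times. We consider the Ornstein--Uhlenbeck (OU) process
\begin{equation}\label{ou}
dY_t=FY_t\,dt+A\,dW_t ,
\end{equation}
where $Y_t\in\R^p$, $W$ is a standard Brownian motion in $\R^r$ and $Y_0$ is independent of $W$. The matrices $F$ and $Q=AA'$ are unknown, and $Q$ may be singular. The data are the values of $Y$ at times $0=t_0<t_1<\cdots$, with gaps $\De_k=t_k-t_{k-1}$.

Our starting point is the paper of Basak and Lee \cite{BL}. Their theorem says that stationarity is not needed to estimate $F$ from a continuous record: a RANK condition and a condition on the explosive eigenvalues are enough. They close by asking what happens when the process is sampled at equal, unequal or random intervals. We answer the consistency part of this question with a necessary and sufficient condition. Every scheme has a number $\om_*\in[0,\infty]$, given by an explicit series, which we call its Nyquist frequency. Under the two conditions just mentioned, and for $p\ge2$, consistent estimation over the strip $|{\rm Im}\,\lambda|<\Om$ is possible exactly when $\Om\le\om_*$. The number $\om_*$ does not depend on the dimension or on the order of the gaps. The only obstruction is a pair of stable planar rotations in opposite directions. Thus unit roots, explosive roots and degenerate noise ask nothing more of the sampling scheme.

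Several special schemes are well understood. For equal gaps $h$ the data form a vector autoregression with coefficient $e^{Fh}$. Least squares for autoregressions with general roots is studied in Lai and Wei \cite{LW}, Nielsen \cite{Ni}, Phillips and Magdalinos \cite{PM} and Sarkar and Rakhlin \cite{SR}. Recovering $F$ from $e^{Fh}$ is the aliasing problem, with its classical bound $\pi/h$ (see Phillips \cite{Ph}, Hansen and Sargent \cite{HS}, Kessler and Rahbek \cite{KR}). Eyer and Bartholdi \cite{EB} replace $h$ by the greatest common divisor of the gaps. That random sampling can remove aliasing goes back to Shapiro and Silverman \cite{SS}. Estimation of stationary models from unequal, random or shrinking gaps is treated, for example, in \cite{Ro,AM,DG,SL,LPV}. We know of no necessary and sufficient condition for general schemes, even for stable multidimensional processes.

The necessity of our condition is an easy two-point argument, of the kind used by Wu \cite{Wu} in nonlinear regression. The work lies in sufficiency. Divergence of the information gives consistency in linear regression with a fixed design \cite{LRW}. Here the regression is nonlinear, the information may diverge arbitrarily slowly, and the regressors may grow arbitrarily fast with $k$. The sampling times may also resonate with $F$. For instance, let $J$ be the planar rotation by a right angle, let $F=I+2\pi J$, and observe widely separated pairs $(s,s+1)$ and $(s,s+\sqrt2)$ alternately, with $s$ an integer. Then $\om_*=\infty$ and the eigenvalues of $F$ are distinct. Yet $e^{Fs}$ is a multiple of $I$ at the start of every pair, which is the degeneracy behind the inconsistency of least squares in \cite{Ni,PM}.

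We use three devices. First, we run the regression backwards in time. This draws on the backward representation of stationary Gauss--Markov processes \cite{LP} and on the reverse martingale view of explosive noise in \cite{PM}. Second, we prove an expansion for families of exponential polynomials whose constants do not depend on the design. Third, we find the zero and imaginary eigenvalues by a separate multiscale test, before estimating the rest.

Section \ref{s2} states the assumptions and the main theorems. Section \ref{s3} contains the results on exponential polynomials. Eigenvalues off and on the imaginary axis are treated in Sections \ref{s4} and \ref{s5}. Section \ref{s6} combines them and ends with some remarks. The Appendix contains a variance bound and the calculations for the examples.

\section{Basic Assumptions and the Main Theorems}\label{s2}

A prime denotes transposition, $|\cdot|$ is the Euclidean or Frobenius norm, and for a matrix $\|\cdot\|$ is the operator norm. For a sampling scheme define
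\begin{equation}\label{nyq}
S(a,\om)=\sum_{k\ge1}e^{-a\De_k}\frac{\sin^2(\om\De_k)}{\De_k},\qquad
\om_*=\inf\{\om>0:\ S(a,\om)<\infty\mbox{ for some }a>0\},
\end{equation}
with $\inf\emptyset=\infty$.

{\bf EXAMPLES} (verified in the Appendix)

(1) If $\De_k\to0$ and $t_k\to\infty$, at any rates, then $\om_*=\infty$.

(2) Let $\De_k=h+\delta_k$ with $h>0$ and $\delta_k\to0$. Then $\om_*=\pi/h$ if $\sum\delta_k^2<\infty$, and $\om_*=\infty$ otherwise.

(3) Let $\De_k=(\log(k+1))^\gamma$. Then $\om_*=\infty$ if $0<\gamma<1$, and $\om_*=0$ if $\gamma\ge1$.

(4) Let the gaps be independent and identically distributed. If their law is carried by a lattice $h\mathbb{Z}$, with $h$ maximal, then $\om_*=\pi/h$ a.s. Otherwise $\om_*=\infty$ a.s. No moments are needed.

{\bf ASSUMPTIONS}

(a) ${\rm RANK}\,[A:FA:\cdots:F^{p-1}A]=p$.

(b) Each eigenvalue of $F$ with positive real part has a one-dimensional eigenspace.

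(c) Each eigenvalue $\lambda$ of $F$ satisfies $|{\rm Im}\,\lambda|<\Om$, where $\Om\in(0,\infty]$ is given.

Assumption (a) is that of \cite{BL}. Assumption (b) is weaker than the distinctness of the explosive eigenvalues required in their Theorem 2.1. Assumption (c) is empty when $\Om=\infty$.

\begin{theorem}\label{main}
Let $p\ge1$ and $0<\Om\le\infty$.

(i) There are Borel functions $(\hat F_n,\hat Q_n)$ of $(t_k,Y_{t_k})_{k\le n}$, depending only on $p$ and $\Om$, with the following property. For every scheme with $\om_*\ge\Om$, every $(F,A)$ satisfying (a), (b), (c), and every $Y_0$,
\[
\lim_{n\to\infty}(\hat F_n,\hat Q_n)=(F,Q)\qquad\mbox{a.s.}
\]
(ii) If $p\ge2$ and $\om_*<\Om$, there are two stable matrices satisfying (c) such that, with $A=I$ and $Y_0=0$ known, no estimator of $F$ is even weakly consistent at both.

(iii) If (b) is dropped, (i) remains true with $F$ replaced by the list of the numbers $-|{\rm Re}\,\lambda|+i\,{\rm Im}\,\lambda$, where $\lambda$ runs over the eigenvalues of $F$ with multiplicity.
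\end{theorem}

\begin{remark}
{\rm If the times are random and independent of $(Y_0,W)$, we may condition on them. The same estimator is then strongly consistent on the event $\{\om_*\ge\Om\}$.}
\end{remark}

The estimator in Theorem \ref{main} is assembled from least squares steps by a compactness argument, and is not meant for computation. For a stationary process one step is enough. Given $R\ge1$, put
\begin{equation}\label{wk}
w_k=\De_k^{-1}e^{-(4R+4)\De_k}.
\end{equation}

\begin{theorem}\label{rate}
Let $\mathcal F$ be a compact set of matrices of norm at most $R$. Let $F\in\mathcal F$ be stable and let $Y$ be stationary, with covariance $\Gamma$. Let $\check F_n$ minimize $\sum_{k\le n}w_k|Y_{t_k}-e^{\tilde F\De_k}Y_{t_{k-1}}|^2$ over $\tilde F\in\mathcal F$. Then
\[
E\Big(\sum_{k\le n}w_k\,\Tr\big[(e^{\check F_n\De_k}-e^{F\De_k})\,\Gamma\,(e^{\check F_n\De_k}-e^{F\De_k})'\big]\Big)^{1/2}\le C
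\]
for every $n$ and every sampling scheme, where $C$ depends only on $F$, $Q$ and $R$.
\end{theorem}

As the mesh tends to zero on $[0,T]$, this loss becomes the efficiency criterion of Theorem 2.2 in \cite{BL}. Theorems \ref{rate} and \ref{main} are proved in Sections \ref{s4} and \ref{s6}, respectively. All minimizers are chosen measurably. All suprema of random functions below are suprema of continuous functions over separable sets, so it is enough to bound them over finite subsets.

\section{Exponential Polynomials}\label{s3}

A real function is an exponential polynomial of order $m$ and type $R$ if it solves a homogeneous linear differential equation of order $m$ with constant coefficients whose characteristic roots have modulus at most $R$. Sums and products of such functions are again exponential polynomials, with order and type bounded in terms of the original ones. Let $\cE(q,m,R)$ be the set of $\R^q$-valued functions with such coordinates. For example, if $\|H\|,\|\tH\|\le R$ and $P$ is any matrix, then $x\mapsto(e^{Hx}-e^{\tH x})P$ belongs to $\cE(p^2,2p,R)$.

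Let $\mathcal J$ be a closed interval of length one. A seminorm on $C(\mathcal J;\R^q)$ is called {\em solid} if $\|u\varphi\|\le\sup|u|\cdot\|\varphi\|$ for all continuous real functions $u$. The set $\cE(q,m,R)$ spans an infinite-dimensional space. The next theorem shows that it behaves like a space of bounded dimension in every solid seminorm.

\begin{theorem}\label{expand}
Let $\|\cdot\|$ be a solid seminorm and let $\mathcal A$ be a finite subset of $\cE(q,m,R)$ on which $\|\varphi\|\le1$. Then there are $\psi_1,\psi_2,\ldots\in C(\mathcal J;\R^q)$ with $\|\psi_\nu\|\le Ce^{-c\nu}$ such that every $\varphi\in\mathcal A$ can be written as
\[
\varphi=\sum_{\nu\ge1}b_\nu\psi_\nu,\qquad |b_\nu|\le1,
\]
with convergence in the seminorm. The constants $C,c>0$ depend only on $q,m,R$.
\end{theorem}

{\bf Proof.} By translation, $\mathcal J=[-\frac12,\frac12]$. For an entire function $h$ write $[h]=\max_{|x|\le1}|h(x)|$, with $x$ complex. For exponential polynomials of a given order and type there is a constant $C$ with two properties.

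($\alpha$) If $[h]\le1$, then $|h|\le C$ on $|x|\le4$.

($\beta$) If $[h]=1$, there is $\rho\in[2,3]$ such that $|h|\ge1/C$ on $|x|=\rho$ and $h$ has at most $C$ zeros in $|x|<\rho$.

For ($\alpha$), Cauchy's estimates bound the initial data at $0$, and the differential equation has bounded coefficients. By ($\alpha$) and Montel's theorem, the functions in ($\beta$) have compact closure among the holomorphic functions on $|x|<4$, and this closure does not contain $0$. Each member of the closure has a circle free of zeros. By Rouch\'e's theorem that circle serves a whole neighbourhood. A finite subcover gives ($\beta$).

We may assume that $\mathcal A$ contains a nonzero function. Form the matrix whose columns are the elements of $\mathcal A$, and let $d\le q$ be the largest size of a minor that is not identically zero. Among the $d\times d$ minors choose one, $h$, with $[h]$ maximal, and let $\varphi_1,\ldots,\varphi_d$ be its columns. For $\varphi\in\mathcal A$, Cramer's rule over the meromorphic functions gives
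\[
\varphi=\sum_{i\le d}\frac{h_i}{h}\,\varphi_i ,
\]
where each $h_i$ is zero or, up to sign, a $d\times d$ minor. Thus $[h_i]\le[h]$. The minors have bounded order and type. By ($\alpha$) and ($\beta$) there is a circle $|x|=\rho$, chosen from $h$ alone, on which $|h_i/h|\le C$. Put
\[
u_i(x)=\frac1{2\pi{\rm i}}\oint_{|y|=\rho}\frac{h_i(y)}{h(y)}\,\frac{dy}{y-x}=\sum_{l\ge0}u_{il}x^l,\qquad |x|<\rho .
\]
The coefficients $u_{il}$ are real and $|u_{il}|\le C2^{-l}$. Let $\varpi$ be the monic polynomial whose zeros are those of $h$ inside the circle. The difference $h_i/h-u_i$ is the sum of the principal parts at these zeros, so $\varpi\,(h_i/h-u_i)$ is a polynomial of degree less than $\deg\varpi$. Hence
\[
\chi=\varphi-\sum_{i\le d}\sum_{l\ge0}u_{il}\,x^l\varphi_i
\]
is holomorphic in $|x|<\rho$, and $\varpi\chi$ lies in the span of the $x^l\varphi_i$ with $l<\deg\varpi$. Such functions $\chi$ form a space of dimension at most $d\deg\varpi\le C$, which does not depend on $\varphi$.

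Solidity gives $\|x^l\varphi_i\|\le1$, and so $\|\chi\|\le C$. Take an Auerbach basis of this space modulo its elements of seminorm zero. In it, $\chi$ has coordinates bounded by $C$. List first $C$ times these basis vectors, and then the functions $C2^{-l}x^l\varphi_i$ in order of increasing $l$. This is the required sequence. \qed

The sum in the next statement is a total sensitivity in the sense of Langberg and Schulman \cite{LaS}.

\begin{corollary}\label{sens}
Suppose $\|\varphi\|^2=\sum_g\|\varphi\|_g^2$ is a finite sum of squares of solid seminorms. Then, with $0/0=0$,
\[
\sum_g\ \sup_{\varphi\in\cE(q,m,R)}\frac{\|\varphi\|_g^2}{\|\varphi\|^2}\le C_0(q,m,R).
\]
\end{corollary}

{\bf Proof.} Choose any $\varphi_g\in\cE(q,m,R)$ with $\|\varphi_g\|\le1$ and apply Theorem \ref{expand} to this finite set. Then $\|\varphi_g\|_g\le\sum_\nu\|\psi_\nu\|_g$. Minkowski's inequality gives $(\sum_g\|\varphi_g\|_g^2)^{1/2}\le\sum_\nu\|\psi_\nu\|\le C$. \qed

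The next lemma turns the condition $\om_*\ge\Om$ into divergence of the information.

\begin{lemma}\label{div}
Let $\om_*\ge\Om$ and $a>0$.

(i) Let $\mathcal L$ be a linear operator on a finite-dimensional space whose eigenvalues satisfy $|{\rm Im}\,\lambda|<2\Om$. If $v\ne0$, then $\sum_ke^{-a\De_k}\De_k^{-1}|\int_0^{\De_k}e^{\mathcal Ls}v\,ds|^2=\infty$.

(ii) Let $H$ and $\tH$ satisfy (c), let the range of $P$ be invariant under $H$, and let $(H-\tH)P\neq0$. Then $\sum_ke^{-a\De_k}\De_k^{-1}|(e^{H\De_k}-e^{\tH\De_k})P|^2=\infty$.
\end{lemma}

{\bf Proof.} (i) Restrict $\mathcal L$ to the complex span of $v,\mathcal Lv,\ldots$, and take a left eigenvector of the restriction, with eigenvalue $\lambda$. It does not vanish at $v$, since otherwise it would vanish on the whole span. Hence $|\int_0^\De e^{\mathcal Ls}v\,ds|\ge c|\int_0^\De e^{\lambda s}ds|$. If $\lambda=\pm2i\om$ with $\om>0$, the last modulus is $|\sin\om\De|/\om$, and $\om<\Om$. In every other case it is at least $c\min(\De,1)$, and so at least a constant times $|\sin\om\De|$ for any fixed $\om\in(0,\Om)$. Now use $S(a,\om)=\infty$.

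(ii) On linear maps $Z$ from the range of $P$ to $\R^p$, let $\mathcal LZ=ZH-\tH Z$. Let $v$ be the restriction of $H-\tH$. On that range, $\int_0^\De e^{\mathcal Ls}v\,ds=e^{-\tH\De}(e^{H\De}-e^{\tH\De})$. Apply (i) with $a+2\|\tH\|$ in place of $a$. \qed

The partial sums in Lemma \ref{div} are increasing, and continuous in $v,H,\tH,P$. By Dini's argument, they diverge uniformly on compact sets on which the hypotheses hold.

\section{Eigenvalues off the Imaginary Axis}\label{s4}

In this section we prove a regression bound for stationary regressors with an arbitrary deterministic trend. We then reverse time, which brings the stable and explosive parts of (\ref{ou}) into this form.

We say that $k$ is in {\em class} $j$ if $j<\De_k\le j+1$, for $j=0,1,\ldots$. Put $\mu_k=\min(\De_k,1)$. For a true matrix $H$ and a candidate $\tH$, both of norm at most $R$, write
\[
D(x)=e^{Hx}-e^{\tH x}.
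\]
Since $\|D(x)\|\le2Rxe^{Rx}$, the weights (\ref{wk}) satisfy
\begin{equation}\label{Dbound}
\sqrt{w_k}\,\|D(\De_k)\|\le C\sqrt{\mu_k}\,e^{-\De_k}.
\end{equation}

\begin{theorem}\label{reg}
Let $X$ be a centred stationary Gaussian process with $\|\Cov(X_s,X_t)\|\le C_1e^{-|t-s|/C_1}$. Let $s_k=t_k$ for all $k$, or $s_k=t_{k-1}$ for all $k$. Let the $\ep_k$ be independent centred vectors, jointly Gaussian with $X$, such that $\ep_k$ is independent of $X_{s_k}$ and $\|\Cov(\ep_k)\|\le C_1\De_ke^{2R\De_k}$. Suppose that
\[
Z_k=e^{H\De_k}U_k+\ep_k,\qquad k\le n .
\]
Let $\mathcal H\ni H$ be a compact set of matrices of norm at most $R$. Suppose there are nonrandom vectors $m_k$ such that $D(\De_k)U_k=D(\De_k)(X_{s_k}+m_k)$ for all $\tH\in\mathcal H$. Put $d(\tH)^2=\sum_{k\le n}w_kE|D(\De_k)U_k|^2$. Then a minimizer $\hat H$ of $\sum_{k\le n}w_k|Z_k-e^{\tH\De_k}U_k|^2$ over $\mathcal H$ satisfies
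\[
P(d(\hat H)>x)\le C/x^2,\qquad x>0,
\]
where $C$ depends only on $p$, $R$ and $C_1$.
\end{theorem}

{\bf Proof.} Put $e_k=\sqrt{w_k}\ep_k$ and $f_k=\sqrt{w_k}D(\De_k)U_k$. The criterion at $\tH$ minus the criterion at $H$ is
\[
\sum_k(2e_k'f_k+|f_k|^2)=d(\tH)^2+\sum_jT_j(\tH),
\]
where $T_j$ is the centred sum over class $j$. In this expression we may take $U_k=X_{s_k}+m_k$.

Fix $j$, and regard $e=(e_k)$ and $f=(f_k)$, for $k$ in class $j$, as long Gaussian vectors. Clearly $\|\Cov(e)\|\le Ce^{-2j}$. The gaps are disjoint, so $\sum_l\mu_le^{-|s-s_l|/C_1}\le C$ for all $s$. By Schur's test the covariance matrix of $(\sqrt{\mu_k}X_{s_k})$ has bounded norm. Then (\ref{Dbound}) gives $\|\Cov(f)\|\le Ce^{-2j}$.

For jointly Gaussian $u,v$, the Gaussian Poincar\'e inequality gives
\[
\Var(u'v)\le2E[u'\Cov(v)u]+2E[v'\Cov(u)v].
\]
Let $|c_k|\le1$. Apply this with $v=f$, first with $u=(c_kf_k)$ and then with $u=(c_ke_k)$. In the second case $E[u'\Cov(f)u]=\Tr[\Cov(u)\Cov(f)]\le\|\Cov(e)\|\,E|f|^2$.We obtain
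\begin{equation}\label{var}
\Var\sum_{k\in{\rm class}\ j}c_k(2e_k'f_k+|f_k|^2)\le Ce^{-2j}d(\tH)^2 .
\end{equation}

Now $T_j=\sum_k\ip{\varphi(\De_k)}{\xi_k}$, where
\[
\varphi=(D,\,D'D),\qquad \xi_k=w_k\,(2\ep_kU_k',\ U_kU_k'-EU_kU_k').
\]
The function $\varphi$ is an exponential polynomial of bounded order and type. The seminorm
\[
\|\varphi\|=\sup_{|c_k|\le1}\Big\|\sum_kc_k\ip{\varphi(\De_k)}{\xi_k}\Big\|_{L^2(P)}
\]
is solid, and (\ref{var}) bounds it by $Ce^{-j}d(\tH)$. By Theorem \ref{expand} and the triangle inequality,
\[
\Big\|\sup_{d(\tH)\le x}|T_j(\tH)|\Big\|_{L^2(P)}\le Ce^{-j}x .
\]
Sum over $j$. At the minimizer, $|\sum_jT_j|\ge d^2$. Chebyshev's inequality therefore gives $P(x<d(\hat H)\le2x)\le C/x^2$. Adding these bounds for $x,2x,4x,\ldots$ proves the theorem. \qed

{\bf Proof of Theorem \ref{rate}.} Apply Theorem \ref{reg} with $H=F$, $X=Y$, $U_k=Y_{t_{k-1}}$ and $Z_k=Y_{t_k}$, and integrate the tail bound. \qed

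We now introduce a reference version of the process. The law of $Y$ depends on $A$ only through $Q$, so we take $A=Q^{1/2}$; this preserves (a). Write $\R^p=E_s\oplus E_c\oplus E_u$ for the spectral subspaces of $F$ belonging to eigenvalues with negative, zero and positive real part. Let $P_s,P_c,P_u$ be the spectral projections. Extend $W$ to the whole line, and for $z\in E_u$ set
\begin{equation}\label{ref}
Y_t=X_t+V_t+e^{Ft}z,\qquad V_t=\int_0^te^{F(t-s)}P_cA\,dW_s,
\end{equation}
\[
X_t=\int_{-\infty}^te^{F(t-s)}P_sA\,dW_s-\int_t^\infty e^{F(t-s)}P_uA\,dW_s .
\]
This process satisfies (\ref{ou}), although $Y_0$ is no longer independent of $W$. The process $X$ is stationary. By (a), $X_0$ is nondegenerate on $E_s\oplus E_u$. We write $\ka=(F,Q,z)$ and $P_\ka$ for the law of (\ref{ref}). {\em Until Step 6 of the proof of Theorem \ref{main} we work under $P_\ka$, and assume $t_0\ge1$.} Discarding finitely many observations does not change $\om_*$.

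Choose a matrix $M$ of full row rank with kernel $E_c\oplus E_u$. Then $MF=F_sM$ with $F_s$ stable, and $\xi_t=MY_t=MX_t$ is a stationary OU process. Its covariance $\Sigma$ is positive definite and satisfies $F_s\Sigma+\Sigma F_s'+MQM'=0$. Define
\begin{equation}\label{H}
H=-F-QM'\Sigma^{-1}M,\qquad d\bW_t=dW_t-A'M'\Sigma^{-1}\xi_t\,dt .
\end{equation}
The matrix $H$ does not depend on the choice of $M$. If $E_s=\{0\}$, then $H=-F$ and $\bW=W$.

\begin{lemma}\label{rev}
(i) $H=-F$ on $E_c\oplus E_u$, and $MH=H_sM$ with $H_s=\Sigma F_s'\Sigma^{-1}$. The eigenvalues of $H$ are the numbers $-|{\rm Re}\,\lambda|+i\,{\rm Im}\,\lambda$, for $\lambda$ an eigenvalue of $F$. Its spectral subspace for the imaginary axis is $E_c$.

(ii) $\bW$ is a Brownian motion whose increments before time $t$ are independent of $X_t$. For $0\le t\le\beta$,
\begin{equation}\label{back}
Y_t=e^{H(\beta-t)}Y_\beta-\int_t^\beta e^{H(s-t)}A\,d\bW_s .
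\end{equation}
\end{lemma}

{\bf Proof.} Part (i) follows from (\ref{H}) and the equation for $\Sigma$, since the spectrum of $F$ is closed under conjugation. For $u<v\le t$,
\[
\Cov(\xi_t,\bW_v-\bW_u)=\int_u^v\big(e^{F_s(t-s)}MA-e^{F_s(t-s)}\Sigma\,\Sigma^{-1}MA\big)\,ds=0 .
\]
So the increments of $\bW$ before $t$ are independent of the pair formed by $\xi_t$ and the increments of $W$ after $t$. This pair determines $X_t$ and the later increments of $\bW$. Thus $\bW$ is a continuous centred Gaussian process with independent increments and the quadratic variation of $W$, and so it is a Brownian motion. Finally $dY=-HY\,dt+A\,d\bW$, which integrates to (\ref{back}). \qed

In particular,
\begin{equation}\label{backreg}
Y_{t_{k-1}}=e^{H\De_k}Y_{t_k}+\ep_k,\qquad \ep_k=-\int_{t_{k-1}}^{t_k}e^{H(s-t_{k-1})}A\,d\bW_s .
\end{equation}
The $\ep_k$ are independent, and $\ep_k$ is independent of $X_{t_k}$. It need not be independent of $V_{t_k}$.

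A set $K$ of parameters $\ka$ satisfying (a) and (c) is called {\em admissible} if it is a finite union of compact sets, on each of which $\dim E_s$, $\dim E_c$ and $\dim E_u$ are constant. On such a set the three projections and $H$ are continuous, and the covariance of $X$ decays at a uniform exponential rate. Schur's triangular form gives
\begin{equation}\label{poly}
\|e^{Ht}\|+\|e^{Ft}P_c\|\le C(1+t)^p,\qquad t\ge0 .
\end{equation}
From now on $R\ge1$ bounds $\|H\|$ on $K$. The constants $C,c$ depend on $K$ and $R$, but not on $n$ or the sampling times.

\section{Eigenvalues on the Imaginary Axis}\label{s5}

Theorem \ref{reg} applies to (\ref{backreg}) only when all candidates agree with $H$ on $E_c$. We now learn $H$ on $E_c$ without knowing anything else about it.

\begin{theorem}\label{cent}
Let $\om_*\ge\Om$, let $K$ be admissible and let $\rho,\eta>0$. There are an integer $n$ and a random closed set $\hat{\mathcal C}\subset H(K)$, computed from $Y_{t_0},\ldots,Y_{t_n}$, with the following property. For every $\ka\in K$, with $P_\ka$-probability at least $1-\eta$,
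\[
H\in\hat{\mathcal C}\qquad\mbox{and}\qquad|(\tH-H)P_c|<\rho\quad\mbox{for all }\tH\in\hat{\mathcal C}.
\]
\end{theorem}

The proof rests on two lemmas. Over a time span $\ell$, the noise in the criterion is at most a small power of $\ell$, whereas the variance along $E_c$ is at least of order $\ell$. Put
\[
e_k=\sqrt{w_k}\,\ep_k,\qquad f_k=\sqrt{w_k}\,D(\De_k)Y_{t_k}.
\]
For a set $I$ of indices write $\ip ef_I=\sum_{k\in I}e_k'f_k$ and $|f|_I^2=\sum_{k\in I}|f_k|^2$.

\begin{lemma}\label{noise}
Let $I$ be a finite set of indices from one class. Suppose their gaps lie in a time interval $[\alpha,\beta]\subset[1,\infty)$ of length at most $2\ell$, where $\ell\ge2$. Then
\[
P_\ka\Big(\sup_{\|\tH\|\le R}\big[\,4|\ip ef_I|-|f|_I^2\,\big]>\ell^{1/8}\Big)\le C/\ell .
\]
\end{lemma}

{\bf Proof.} We omit the subscript $I$. Let $\mathcal W$ be generated by the increments of $\bW$ on $[\alpha,\beta]$, and put $\zeta=E[V_\beta\mid\mathcal W]$. By Lemma \ref{rev}, $Y^\circ=Y_\beta-\zeta$ is independent of $\mathcal W$.

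The field $\mathcal W$ is determined by $\xi_\alpha$ and the increments of $W$ after $\alpha$. Hence $E|E[V_\alpha\mid\mathcal W]|^2\le E|E[V_\alpha\mid\xi_\alpha]|^2$. The right side is bounded, because
\[
\Cov(V_\alpha,\xi_\alpha)=\int_0^\alpha e^{Fs}P_cQM'e^{F_s's}\,ds
\]
is bounded. With (\ref{poly}) this gives $E|\zeta|^2\le C\ell^{2p+1}$.

Condition on $Y^\circ$. Let $N_k=-\int_{t_k}^\beta e^{H(s-t_k)}A\,d\bW_s$, and for nonrandom $v\in\R^p$ put
\[
f_k(\tH,v)=\sqrt{w_k}\,D(\De_k)\big[e^{H(\beta-t_k)}(Y^\circ+v)+N_k\big].
\]
By (\ref{back}), $f=f(\tH,\zeta)$. Outside an event of probability $C/\ell$ we have $|\zeta|\le\ell^{p+1}$ and $\sum\mu_k|N_k|^2\le\ell^{2p+3}$. We work off this event and take the supremum over all $\tH$ and all $|v|\le\ell^{p+1}$. By (\ref{Dbound}), $f(\tH,v)$ is then within $B=C\ell^{2p+2}$ of the nonrandom vector obtained by deleting $v$ and the $N_k$. The same bound holds in $L^2(P)$.

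Call a sequence $h=(h_k)$ predictable if $h_k$ depends only on the increments of $\bW$ in $[t_k,\beta]$. Summing in order of decreasing $k$ and using $\|\Cov(e_k)\|\le C$, we have
\begin{equation}\label{mart}
E\ip eh^2\le CE|h|^2,\qquad P\big(4|\ip eh|-\tfrac12|h|^2>x\big)\le2e^{-cx}.
\end{equation}
The second bound comes from the usual exponential supermartingale.

The vector $f(\tH,v)$ is the value of a linear map at
\[
\varphi=(D,v_1D,\ldots,v_pD)\in\cE(p^2(p+1),2p,R).
\]
This map sends every continuous $\varphi$ to a predictable sequence, and $\|\varphi\|=(E|f|^2)^{1/2}$ is a solid seminorm. Put $B_0=4B+16\ell$ and $m=\max(B_0,\|\varphi\|)$. Theorem \ref{expand}, applied to the functions $\varphi/m$ for any finite set of pairs $(\tH,v)$, gives
\[
f=m\sum_\nu b_\nu h^\nu,\qquad|b_\nu|\le1,\qquad(E|h^\nu|^2)^{1/2}\le Ce^{-c\nu},
\]
with the same predictable $h^\nu$ for all these pairs. By (\ref{mart}), the variable
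\[
\Xi=\sum_\nu e^{c\nu/2}\big(|\ip e{h^\nu}|+|h^\nu|\big)
\]
has bounded mean. So we may also assume $\Xi\le\ell$.

If $m>B_0$, then $|f|\ge m-2B\ge m/2$ and $4|\ip ef|\le4m\ell\le m^2/4\le|f|^2$.

If $m=B_0$, discard the terms with $e^{c\nu/2}\ge B_0\ell$, and round the other $b_\nu$ to multiples of $1/(B_0\ell)$. The resulting sequence $\bar f$ belongs to a fixed list of at most $\exp(C\log^2\ell)$ predictable sequences. Since $\Xi\le\ell$, we have $|f-\bar f|\le1$ and $|\ip e{f-\bar f}|\le1$. Therefore
\[
4|\ip ef|-|f|^2\le4|\ip e{\bar f}|-\tfrac12|\bar f|^2+5 .
\]
By (\ref{mart}), the probability that this exceeds $\ell^{1/8}$ for some $\bar f$ is at most $C\exp(C\log^2\ell-c\ell^{1/8})\le C/\ell$. \qed

\begin{lemma}\label{bridge}
Let $0\le\alpha<\beta$ and $\ell\ge2$. Under $P_\ka$, the conditional covariance of $Y_t$ given $(Y_s:s\notin(\alpha,\beta))$ is at least $c\,\ell\,P_cP_c'$ whenever $\alpha+\ell\le t\le\beta-\ell$.
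\end{lemma}

The proof is in the Appendix. We also use that a Gaussian vector $u$, with any mean and with $\Tr\,\Cov(u)=v$, satisfies
\begin{equation}\label{small}
P(|u|^2\le x)\le e\,Ee^{-|u|^2/x}\le e\det(I+2\Cov(u)/x)^{-1/2}\le e\,(x/2v)^{1/2}.
\end{equation}

{\bf Proof of Theorem \ref{cent}.} Let $L\ge2$ be a large number and let $n$ be arbitrary for now. Only indices $k\le n$ are used. Let $C_0\ge1$ be the constant of Corollary \ref{sens} for $\cE=\cE(p^2,2p,R)$.

{\em Step 1: groups and windows.} Fix a class $j$. For $k$ in this class put
\[
\sigma_k=\sup_{\varphi\in\cE}\ \frac{w_k|\varphi(\De_k)|^2}{\sum_{l\in{\rm class}\ j}w_l|\varphi(\De_l)|^2}.
\]
Then $\sum_k\sigma_k\le C_0$. Run through the class in increasing order, and close a {\em group} as soon as its $\sigma$-mass exceeds $\theta=1/(12C_0)$. The remaining indices form a last group. There are at most $N_0=12C_0^2+1$ groups.

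For a group, let $\alpha$ and $\beta$ be the smallest and largest of its times $t_k$. Put $\ell_j=2^jL$. For each $\ell=\ell_j,2\ell_j,4\ell_j,\ldots$, take the indices of the group with
\[
\ell\le\min(t_k-\alpha,\ \beta-t_k)<2\ell .
\]
Divide them into two {\em windows}, according to whether $t_k\le(\alpha+\beta)/2$ or not. Such a window $I$ has scale $\ell_I=\ell$. Since $\De_k\le j+1\le\ell$, its gaps lie in an interval of length $2\ell$. The windows depend only on the sampling times, $p$, $R$, $L$ and $n$. Summing over the windows of all classes,
\begin{equation}\label{sumI}
\sum_I\ell_I^{-b}\le CL^{-b},\qquad b=\tfrac18,\ \tfrac14,\ 1 .
\end{equation}

{\em Step 2: the set $\hat{\mathcal C}$.} Put $\Lambda_I(\tH)=\sum_{k\in I}w_k|Y_{t_{k-1}}-e^{\tH\De_k}Y_{t_k}|^2$ and
\[
\hat{\mathcal C}=\Big\{\tH\in H(K):\ \Lambda_I(\tH)\le\min_{H(K)}\Lambda_I+\ell_I^{1/8}\ \mbox{ for all windows }I\Big\}.
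\]
By Lemma \ref{noise}, outside an event of probability $C/L$ we have, for all $I$ and $\tH$,
\[
\Lambda_I(\tH)-\Lambda_I(H)=|f|_I^2+2\ip ef_I\ge\tfrac12|f|_I^2-\tfrac12\ell_I^{1/8}.
\]
Then $H\in\hat{\mathcal C}$, and every $\tH\in\hat{\mathcal C}$ has $|f|_I^2\le3\ell_I^{1/8}$ for all $I$.

For each group $g$ define the random solid seminorm
\[
\|\varphi\|_g^2=\sum_{I\subset g}\ell_I^{-1/4}\sum_{k\in I}w_k|\varphi(\De_k)Y_{t_k}|^2 .
\]
Let $\|\varphi\|_{-g}^2$ be the sum of the same quantities over the other groups of the class of $g$. If $L$ is large, (\ref{sumI}) shows that
\begin{equation}\label{surv}
\|D\|_{-g}\le1\qquad\mbox{for all }g\mbox{ and all }\tH\in\hat{\mathcal C}.
\end{equation}
Call $g$ {\em dominated} if $\|\varphi\|_g\le\|\varphi\|_{-g}$ for all $\varphi\in\cE$. Corollary \ref{sens}, applied to each sample path, shows that fewer than $2C_0$ groups in each class fail to be dominated.

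{\em Step 3: a dominated group is unlikely to hide a signal.} Define the nonrandom numbers $s_k(\tH)=w_k|D(\De_k)P_c|^2$. By (\ref{Dbound}), $s_k\le C\mu_k$. For a window $I$ in a group $g$, let
\[
\mathcal D_I=\Big\{\tH\in H(K):\ \|D\|_{-g}\le1,\ \ \sum_{k\in I}s_k(\tH)\ge\ell_I^{-1/4}\Big\}.
\]
Let $B_I$ be the event that $\mathcal D_I$ is nonempty and that $|f|_I^2\le\ell_I^{1/4}$ for all its members.

The set $\mathcal D_I$ is determined by the path outside the time span $(\alpha,\beta)$ of $g$. Condition on that path and, if $\mathcal D_I$ is nonempty, fix one member. By Lemma \ref{bridge}, the conditional covariance of $(f_k)_{k\in I}$ has trace at least $c\ell_I\cdot\ell_I^{-1/4}$. So (\ref{small}) gives $P_\ka(B_I)\le C\ell_I^{-1/4}$. By (\ref{sumI}), we can fix $L$, independently of $n$ and $\ka$, so that with probability at least $1-\eta$ the conclusions of Step 2 hold and no $B_I$ occurs.

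{\em Step 4: conclusion.} Work on this event and let $\tH\in\hat{\mathcal C}$. Let $S_j$ be the sum of the $s_k(\tH)$ over class $j$. We claim that $S_j\le C_2\ell_j$ for a large constant $C_2$.

Suppose not. Since $DP_c\in\cE$, we have $s_k\le\sigma_kS_j$. A group without its last index has $\sigma$-mass at most $\theta$, so each group carries at most $\theta S_j+C\le2\theta S_j$ of the sum. The groups that carry at least $S_j/(2N_0)$ together carry at least $S_j/2$. Hence there are at least $1/(4\theta)=3C_0$ of them, and one of them, $g$, is dominated.

The indices of $g$ that lie in no window have $t_k$ within $\ell_j$ of $\alpha$ or $\beta$. They therefore carry at most $C\ell_j$. If $C_2$ is large, it follows from (\ref{sumI}) that some window $I\subset g$ carries at least $\ell_I^{-1/4}$. By (\ref{surv}), $\tH\in\mathcal D_I$. Since $g$ is dominated, every member of $\mathcal D_I$ has $\|D\|_g\le1$, and so $|f|_I^2\le\ell_I^{1/4}$. Thus $B_I$ occurs. This contradiction proves the claim.

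Consequently every $\tH\in\hat{\mathcal C}$ satisfies
\[
\sum_{k\le n}e^{-\De_k}w_k|D(\De_k)P_c|^2\le\sum_je^{-j}C_22^jL\le CL .
\]
By Lemma \ref{div}(ii), the left side tends to infinity with $n$, uniformly on the compact set of pairs $(\ka,\tH)$ with $|(\tH-H)P_c|\ge\rho$. Choose $n$ so that it exceeds $CL$ on this set. \qed

\section{General Ornstein--Uhlenbeck Processes}\label{s6}

We now combine the two cases. Let $K$ be admissible. A continuous function $h$ from $K$ to a Euclidean space is called {\em estimable on $K$} if, for every $\eta>0$, some Borel function $\hat h$ of finitely many observations satisfies
\[
P_\ka(|\hat h-h(\ka)|>\eta)\le\eta\qquad\mbox{for all }\ka\in K .
\]
Passing from such estimators on compact sets to one consistent estimator is a standard argument (compare Le Cam and Schwartz \cite{LS}).

Under $P_\ka$ the vector $(Y_{t_0},\ldots,Y_{t_n})$ is a nondegenerate Gaussian. Indeed, the forward innovations $Y_{t_k}-e^{F\De_k}Y_{t_{k-1}}$ are independent and nondegenerate by (a). Given these, $Y_{t_0}$ is still nondegenerate. Its component in $E_s\oplus E_c$ depends on the increments of $W$ in $[0,1]$, and its component in $E_u$ on the increments after $t_n$. Hence the law of this vector is continuous in total variation, jointly in $\ka\in K$ and the times.

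The next lemma lets us treat an estimable quantity as exactly known. The idea is to estimate it from a much longer record than the one used in the next step.

\begin{lemma}\label{plug}
Let $g$ and $h$ be continuous on $K$. If $g$ is estimable on $K$ and $h$ is estimable on every level set of $g$, then $h$ is estimable on $K$.
\end{lemma}

{\bf Proof.} Let $g$ take values in $\R^d$. For $\gamma\in g(K)$ choose an estimator $\hat h_\gamma$ that has accuracy $\eta$ on $\{g=\gamma\}$. By continuity in total variation and compactness, $\gamma$ has an open neighbourhood $O_\gamma$ such that
\[
P_\ka(|\hat h_\gamma-h(\ka)|>2\eta)\le2\eta\qquad\mbox{whenever }g(\ka)\in O_\gamma .
\]
Divide $\R^d$ into cubes of side $\delta<\eta$. If $\delta$ is small, then for each cube the points of $g(K)$ within distance $\delta$ of it lie in a single $O_\gamma$. Only finitely many cubes have such points. Take an estimator $\hat g$ of accuracy $\delta$, and report the $\hat h_\gamma$ attached to the cube containing $\hat g$ (or $0$ if there is none). At most $4^d$ cubes lie within $\delta$ of $g(\ka)$. So the error exceeds $2\eta$ with probability at most $\eta+4^d\cdot2\eta$. \qed

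{\bf Proof of Theorem \ref{main}.} We first prove (i) and (iii). Let $\om_*\ge\Om$. Then $t_k\to\infty$, because $S(a,\om)\le\om^2\sum\De_k$. We use only the observations made from time $1$ on. Let $K$ be admissible.

{\em Step 1: the restriction of $H$ to $E_c$.} Let $\Pi$ be the orthogonal projection onto $E_c$ and put $g=(\Pi,H\Pi)$. Among the $\tilde\ka\in K$ with $H(\tilde\ka)\in\hat{\mathcal C}$, choose one for which $\dim E_c(\tilde\ka)$ is smallest. On the event in Theorem \ref{cent},
\[
\dim E_c(\tilde\ka)\le\dim E_c(\ka),\qquad|(H(\tilde\ka)-H(\ka))P_c(\ka)|<\rho .
\]
If the last norm is zero, Lemma \ref{rev}(i) gives $E_c(\ka)\subset E_c(\tilde\ka)$. The two spaces are then equal, and $g(\tilde\ka)=g(\ka)$. By compactness, $|g(\tilde\ka)-g(\ka)|\le\eta$ if $\rho$ is small enough. So $g$ is estimable on $K$.

{\em Step 2: the matrix $H$.} On a level set of $g$, all the matrices $H$ agree on the common invariant subspace $E_c$. Hence $D(x)V_t=0$. Theorem \ref{reg} applies to (\ref{backreg}), with $U_k=Y_{t_k}$, $m_k=e^{Ft_k}z$ and $\mathcal H$ the image of the level set. Since $D$ vanishes on $E_c$ and $X_0$ is nondegenerate on $E_s\oplus E_u$,
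\[
d(\tH)^2\ge c\sum_{k\le n}w_k|D(\De_k)|^2 .
\]
By Lemma \ref{div}(ii) this diverges uniformly over pairs with $|\tH-H|\ge\eta$. So $H$ is estimable on the level set, and therefore on $K$ by Lemma \ref{plug}.

{\em Step 3: $Q$ and $z$.} Consider a level set of $H$. There the residuals $\ep_k$ are observed. The matrices $\sqrt{w_k}\,\ep_k\ep_k'$ are independent, have bounded variances, and have means
\[
\sqrt{w_k}\int_0^{\De_k}e^{Hs}Qe^{H's}\,ds .
\]
This is a linear regression in $Q$ with a nonrandom design. Lemma \ref{div}(i), applied to $\mathcal LZ=HZ+ZH'$, shows that the smallest eigenvalue of its Gram matrix tends to infinity. So least squares estimates $Q$ uniformly in mean square.

Next let $P$ be the spectral projection of $H$ for the open left half plane. Its kernel is $E_c$ and its range contains $E_u$. Hence
\[
e^{Ht_n}PY_{t_n}=z+e^{Ht_n}PX_{t_n}\to z
\]
uniformly in mean square. By Lemma \ref{plug}, $(H,Q,z)$ is estimable on $K$. So far (b) has not been used.

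{\em Step 4: the matrix $F$.} Call $z$ cyclic if $z,Fz,F^2z,\ldots$ span $E_u$. Suppose that $z$ is cyclic for every $\ka\in K$. Then $(H,Q,z)$ determines $F$. Indeed, $H$ determines $E_c$, and $E_u$ is the span of the vectors $H^lz$. So we can choose $M$, and find $H_s$ from $MH=H_sM$. The matrix $H_s$ is stable, and $\Sigma$ is the unique solution of
\[
H_s\Sigma+\Sigma H_s'+MQM'=0 .
\]
Then (\ref{H}) gives $F$. By Lemma \ref{plug}, $(F,Q)$ is estimable on $K$.

{\em Step 5: one estimator for all schemes.} Consider the parameters satisfying (a) and (c), with $z$ cyclic and with given dimensions of $E_s,E_c,E_u$. They form a locally closed subset of a Euclidean space. Hence the set of all parameters satisfying (a) and (c) with $z$ cyclic is the union of admissible sets $K_1\subset K_2\subset\cdots$, which depend only on $p$ and $\Om$.

Enumerate the step functions of finitely many observations that have finitely many rational values and rational boxes as steps. The laws of finitely many observations, for $\ka\in K_i$, form a compact set in total variation. So Step 4 and approximation in measure show that some member $T$ of the list satisfies
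\begin{equation}\label{Ti}
\sup_{\ka\in K_i}P_\ka\big(|T-(F,Q)|>2^{-i}\big)\le2^{-i}.
\end{equation}
Let $n_i$ be the first $n\ge i$ at which one of the first $n$ members of the list uses only observations up to $t_n$ and satisfies (\ref{Ti}). Let $T_i$ be the first such member. At time $t_n$ report $T_i$ for the largest $i$ with $n_i\le n$, or $0$ if there is none.

The left side of (\ref{Ti}) is continuous in the times that $T$ uses. So this rule is a Borel function of the times and observations up to $t_n$. Every $n_i$ is finite. By the Borel--Cantelli lemma, the rule converges to $(F,Q)$, $P_\ka$-a.s., for every $\ka\in\bigcup K_i$.

{\em Step 6: the original process.} Fix $(F,A)$ satisfying (a), (b), (c). By (b), Lebesgue-almost every $z\in E_u$ is cyclic. Draw $z$ from a nondegenerate Gaussian law on $E_u$, independently of $W$. The estimator converges a.s. under the resulting mixture of the $P_\ka$.

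Both in the mixture and in the original model, the path after time $1$ is the same function of $Y_1$ and the increments of $W$ after time $1$. In the mixture, the conditional law of $Y_1$ given these increments has an everywhere positive density. In the original model, $Y_1$ is independent of these increments and has a density, by (a). So the original law of $(Y_t)_{t\ge1}$ is absolutely continuous with respect to the mixture. This proves (i).

For (iii), repeat Steps 5 and 6 with $(H,Q)$ in place of $(F,Q)$ and with no restriction on $z$. Then take the eigenvalues of the estimate of $H$, and use Lemma \ref{rev}(i).

It remains to prove (ii). There are $a>0$ and $0<\om<\Om$ with $S(a,\om)<\infty$. Let $J$ rotate the first two coordinates by a right angle and annihilate the others, and put $F_\pm=-aI\pm\om J$. Under both matrices the transition over a gap $\De$ has covariance $v(\De)I$, where
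\[
v(\De)=e^{-a\De}\,\frac{\sinh a\De}{a}\ge\De e^{-a\De}.
\]
Starting from $y$, the two conditional means differ by at most $2e^{-a\De}|\sin\om\De|\,|y|$. Also $E|Y_t|^2\le p/(2a)$. So the Kullback--Leibler divergence between the two laws of the whole sequence $(Y_{t_k})$ is at most
\[
\sum_k\frac{2e^{-2a\De_k}\sin^2(\om\De_k)}{v(\De_k)}\cdot\frac p{2a}\le\frac pa\,S(a,\om)<\infty .
\]
The two laws are therefore not mutually singular. An estimator weakly consistent at both matrices would converge a.s. under both laws along a subsequence, and this would make them singular. \qed

\bigskip
{\bf Concluding remarks and discussion}

The series (\ref{nyq}) measures three ways in which a gap can be uninformative. It may be too short, it may be so long that a stable mode has died out, or it may be too close to a multiple of $\pi/\om$. Theorem \ref{main} shows that nothing else matters for consistency. In particular, by Example (2), perturbations of equal gaps that tend to zero remove aliasing exactly when they are not square summable. By Example (4), independent identically distributed gaps remove it exactly when their law is not carried by a lattice.

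The theorem is about the whole class defined by (a), (b), (c). Smaller classes may be estimable from poorer schemes, for instance by using restrictions on $Q$ as in \cite{HS}. We have not obtained rates or limit laws for the general estimator, and we do not claim that maximum likelihood is consistent for every scheme with $\om_*\ge\Om$. Sampling times chosen from past observations are not covered, nor are models in which only part of the state is observed.

\section{Appendix}

\subsection{Proof of Lemma \ref{bridge}}

We first show that, for $x\in\R^p$, $\ell\ge2$ and either sign,
\begin{equation}\label{tur}
\int_0^\ell|A'e^{\pm F's}x|^2ds\ge c\,\ell\,|P_c'x|^2 .
\end{equation}
By (a), $\int_0^1|A'e^{\pm F'u}y|^2du\ge c|y|^2$ for all $y$. Put $y=e^{\pm F's}x$ and integrate over $0\le s\le\ell-1$. This bounds the left side of (\ref{tur}) below by
\[
c\int_0^{\ell-1}|e^{\pm F's}x_c|^2ds,\qquad x_c=P_c'x .
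\]
On the range of $P_c'$, the eigenvalues of $e^{\pm F'h}$ have modulus one. The Cayley--Hamilton theorem therefore gives $|x_c|^2\le4^p\sum_{i=1}^p|e^{\pm F'ih}x_c|^2$ for every $h$, as in the proof of Tur\'an's lemma. Integrating over $0\le h\le(\ell-1)/p$ proves (\ref{tur}).

By (\ref{ref}), the path outside $(\alpha,\beta)$ is determined by the increments of $W$ outside $[\alpha,\beta]$ and the vector $\int_\alpha^\beta e^{F(t-s)}A\,dW_s$. Conditioning on this larger information can only reduce the variance. Given this information, the variance of $x'Y_t$ is
\[
\min_{y\in\R^p}\Big\{\int_\alpha^t|A'e^{F'(t-s)}(x-y)|^2ds+\int_t^\beta|A'e^{F'(t-s)}y|^2ds\Big\}.
\]
By (\ref{tur}), the expression in braces is at least $c\ell(|P_c'(x-y)|^2+|P_c'y|^2)\ge\frac12c\ell|P_c'x|^2$. \qed

\subsection{The Examples}

(1) The $k$-th term of $S(a,\om)$ is asymptotic to $\om^2\De_k$.

(2) If $\om$ is not a multiple of $\pi/h$, the terms have a positive limit. If it is a multiple, they are of order $\delta_k^2$.

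(3) If $\gamma\ge1$, the terms of $S(2,\om)$ are $O(k^{-2})$. Let $\gamma<1$ and fix $\om$. There are intervals $[x,x+\pi/(2\om)]$, with $x$ arbitrarily large, on which $\sin^2(\om\,\cdot)\ge\frac12$. For large $x$ such an interval contains at least $\exp(x^{1/\gamma})$ of the gaps. So $S(a,\om)=\infty$ for every $a$.

(4) Almost surely, every point of the support of the gap distribution is the limit of a subsequence of the gaps. On this event, $S(a,\om)=\infty$ for every $a$ and every $\om$ such that the support is not contained in $(\pi/\om)\mathbb Z$. For the other values of $\om$ the series vanishes. \qed

\end{document}
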